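\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}

\begin{document}
\title{Optimal Convergence Rate of Mean Estimators for $\rho$-Mixing Random Variables with Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately, and with what confidence, a mean can be estimated from $n$ identically distributed $\rho$-mixing observations with a bounded moment of order $1+\alpha$, $0<\alpha\le1$. Stationarity is not assumed. For every mixing rate with $\sum_j\rho(2^j)<\infty$, the median of means with a suitable block length is minimax, up to constant factors in the error, in $n$ and in $\log(1/\delta)$, where $\delta$ is the failure probability. Its rate is given by an explicit recursion. The rate of independent data holds at all confidence levels if and only if $\sum_m1/\log(e/\rho(m))<\infty$. If $\rho(m)\asymp m^{-r}$ and $\delta=\exp(-s\log^2n)$ with $0<s<r/\log4$, the effective sample size is $n^{\sqrt{1-s\log4/r}+o(1)}$. For bounded, geometrically strongly mixing sequences, we remove the factor $\log\log n$ from the inequality of Merlev\`ede, Peligrad and Rio and show that its factor $\log n$ is necessary.
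\end{abstract}

\section{Introduction}
Financial returns are often both heavy-tailed and dependent. A standard model is $X_k=\mu+e^{U_k}\epsilon_k$, where $\{U_k\}$ is a stationary Gaussian sequence and $\{\epsilon_k\}$ is an independent i.i.d. noise, possibly of infinite variance. The Gaussian sequence is $\varphi$-mixing only if it is finitely dependent. It is $\rho$-mixing whenever its spectral density is positive and continuous, and $\{X_k\}$ inherits this property (see Bradley${}^{[1]}$). What error in estimating $\mu$ can be guaranteed, with probability $1-\delta$, from a moment bound and a $\rho$-mixing rate alone?

For independent data with a finite $1+\alpha$ moment, Bubeck et al.${}^{[5]}$ obtained the rate $(\log(1/\delta)/n)^{\alpha/(1+\alpha)}$ and asked what happens under dependence. Devroye et al.${}^{[7]}$ showed that this rate is optimal, and Lugosi and Mendelson${}^{[13]}$ found its dimension-free form for $\alpha=1$. Tang and Han${}^{[16]}$ treated $\varphi$-mixing sequences with $\varphi(m)=O(m^{-r})$, $r>2$, by splitting the sample mean into a bounded main part and a tailed part. The median of means has been studied for mixing data by Lerasle and Oliveira${}^{[11]}$, who used coupling, and by Lovas and Tukora${}^{[12]}$. For $\rho$-mixing sums, Shao${}^{[15]}$ proved moment inequalities of each fixed order. For centered, bounded, geometrically strongly mixing summands, Merlev\`ede et al.${}^{[14]}$ bounded the probability of a deviation $y$ by $\exp\{-cy^2/(n+y\log n\log\log n)\}$. Bryc and Dembo${}^{[4]}$ proved a large deviation principle for stationary sequences whose strong mixing coefficients decay faster than $\exp(-m\log^{1+\epsilon}m)$.

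Two problems remain. Tang and Han control the tailed part through a covariance inequality, which is a $\rho$-mixing property, but their exponential bound for the main part needs $\varphi$-mixing itself. The first problem is to find exactly how much confidence the covariance inequality gives. The second is to decide whether the logarithms in the last two results above are needed.

This paper solves both problems. Theorem 1 gives matching upper and lower bounds, over all estimators, for every rate with $\sum_j\rho(2^j)<\infty$. Corollaries 1 and 2 make them explicit. For example, under a polynomial rate the independent order survives for every polynomially small $\delta$, and is lost beyond that range. Theorem 2 finds the exact exponent of the loss. Theorem 3 and Corollary 3 deal with bounded summands, and Corollary 4 with vectors. The main new tool is a construction, for any such rate, of a sequence that avoids a given set for as long as its mixing coefficients allow. As in $[14]$ and $[16]$, stationarity is not assumed. The examples for Theorem 1 are periodic in law, and those for Theorem 2 are strictly stationary.

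\section{Convergence rate of mean estimators}
For a sequence $\{X_k,k\ge1\}$ let $\mathfrak F_k^m=\sigma(X_i,\,k\le i\le m)$ and
\[
\rho_X(m)=\sup\{|\mathbf{Corr}(f,h)|:\ k\ge1,\ f\in L^2(\mathfrak F_1^k),\ h\in L^2(\mathfrak F_{k+m}^\infty)\}.
\]
Fix a nonincreasing function $\rho$ with values in $(0,1]$. We assume that
\begin{equation}\label{mix}
\rho_X(m)\le\rho(m)\quad(m\ge1),\qquad \sum_{j\ge0}\rho(2^j)<\infty .
\end{equation}
The summability condition is that of Ibragimov${}^{[9]}$, and it is in force throughout. Fix $0<\alpha\le1$ and assume also that
\begin{equation}\label{mom}
\text{the $X_k$ have a common law, with mean $\mu$ and }\E|X_k|^{1+\alpha}\le1 .
\end{equation}
Other moment bounds follow by scaling. Put
\[
\beta=\frac{\alpha}{1+\alpha},\qquad \lambda(m)=\log\frac e{\rho(m)},\qquad G(x)=\min\{m\ge1:\lambda(m)\ge x\}.
\]
Unless stated otherwise, the positive constants $c,C,K$, and those implicit in $\asymp$, depend only on $\rho$. Let $R(n,\delta)$ be the infimum of all $t$ for which some estimator $\hat\mu(X_1,\dots,X_n)$ has $\Pb(|\hat\mu-\mu|>t)\le\delta$ for every sequence satisfying (\ref{mix})--(\ref{mom}). The estimator $0$ shows that $R(n,\delta)\le1$. For $1\le l\le n$, let $\hat\mu_{n,l}$ be a median of the averages over the first $\lfloor n/l\rfloor$ consecutive blocks of length $l$.

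The rate will be expressed through the following recursion. A \emph{schedule} is a list of positive integers $g_1,\dots,g_T$, $T\ge0$. Starting from $V_0=l$ and $b_0=1$, put
\begin{equation}\label{rec}
V_t=2V_{t-1}+g_t,\qquad b_t=b_{t-1}+\min\{b_{t-1},\lambda(g_t)\}.
\end{equation}
Define
\[
A(n,l)=\max\{b_T:\ \text{schedules with }V_T\le n\},
\]
and $A(n,l)=0$ if $n<l$. One may think of $b_t$ as the confidence exponent obtained from a stretch of length $V_t$. Two stretches separated by a gap $g$ double the exponent, except that the gain cannot exceed $\lambda(g)$.

\medskip
\textbf{Remark 1.} We have $\rho_X\le2\varphi^{1/2}$ (see $[1]$), so the sequences of $[16]$ satisfy (\ref{mix}) with a polynomial $\rho$. Our upper bounds apply to them when (\ref{mom}) holds. Our lower bounds concern the whole class (\ref{mix})--(\ref{mom}).

\medskip
We use two devices repeatedly. The first is the theorem of Cs\'aki and Fischer (see $[1]$): if the pairs $(\xi_i,\zeta_i)$ are independent, the maximal correlation between $(\xi_i)_i$ and $(\zeta_i)_i$ is the supremum of those of the pairs.

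The second concerns \emph{patterns}. A pattern of length $v$ is a set $\mathcal S\subset\{0,\dots,v-1\}$. \emph{Doubling it with gap $g$} gives the pattern $\mathcal S\cup(\mathcal S+v+g)$, of length $2v+g$. If $y_k=0$ outside $\{1,\dots,m\}$, then
\begin{equation}\label{shift}
\sum_ky_k=\sum_{z\in\mathbb Z}\frac1{|\mathcal S|}\sum_{k\in z+\mathcal S}y_k ,
\end{equation}
and only the shifts $-v<z\le m$ contribute. Cantor-like patterns come from $[14]$. Averaging over subsums and applying Jensen's inequality goes back to Hoeffding${}^{[8]}$.

The first lemma is essentially known. It combines the variance bound of $[9]$ with the splitting used in $[16]$.

\medskip
\textbf{Lemma 1.} \textit{Let (\ref{mix}) hold. If $Y_k=h(X_k)$ has variance at most $\sigma^2$, a sum of $l$ consecutive $Y_k$ has variance at most $Cl\sigma^2$. If (\ref{mom}) also holds, an average $\bar X$ of $l$ consecutive $X_k$ satisfies $\E|\bar X-\mu|\le Cl^{-\beta}$.}

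\textbf{Proof.} Center the $l$ terms and replace all others by $0$. Double $\{0\}$ with gaps $2^{\lfloor t/2\rfloor}$, $1\le t\le T$, where $l\le2^T<2l$. The pattern has length at most $6l$. The average over any translate has variance at most
\[
2^{-T}\sigma^2\prod_t\big(1+\rho(2^{\lfloor t/2\rfloor})\big)\le C\sigma^2/l .
\]
Now (\ref{shift}) and the triangle inequality give the first assertion. For the second, truncate at $b=l^{1/(1+\alpha)}$. The centered main parts have a sum of $L^1$ norm at most $C(lb^{1-\alpha})^{1/2}=Cb$. For the centered tailed parts the bound is $2lb^{-\alpha}=2b$. \hfill$\square$

\medskip
Fix $g_0$ with $\rho(g_0)\le1/(4e)$ and put $K_0=1+g_0$.

\medskip
\textbf{Lemma 2.} \textit{Let (\ref{mix}) hold, $0<x<1$, $l\le n$ and $m=\lfloor n/l\rfloor$. For $1\le k\le m$ let $W_k\in[0,1]$ be a function of the $k$th block of length $l$, with $\E W_k\le e^{-16/x}$. Then}
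\[
\Pb\Big(\sum_{k=1}^mW_k\ge4xm\Big)\le\exp\{-8-xA(n/K_0,l)/2\}.
\]

\textbf{Proof.} Put $W_k=0$ for the other integers $k$. Given a schedule, double $\{0\}$ with gaps $\lceil\max(g_t,g_0)/l\rceil$. Let $S_t(z)$ be the average of the $W_k$ over the $t$th pattern shifted by $z$, and let $M_t(\theta)=\sup_z\E e^{\theta S_t(z)}$. The two halves of the pattern have maximal correlation at most $\rho_t=\rho(\max(g_t,g_0))$. Hence
\begin{equation}\label{lap}
M_t(\theta)\le M_{t-1}(\theta/2)^2+\rho_tM_{t-1}(\theta).
\end{equation}
Put $\theta_0=8/x$, $y_0=4e^{-2\theta_0}$ and $y_t=y_{t-1}(y_{t-1}/2+\rho_t)$. We claim that
\[
M_t(\theta)\le\tfrac18e^{x\theta}+\tfrac14y_te^\theta\qquad(\theta\ge\theta_0).
\]
Convexity gives $M_t(\theta)\le1+e^{\theta-2\theta_0}$. This proves the claim when $t=0$ or $\theta\le2\theta_0$. In the other cases it follows by induction from (\ref{lap}) and $(u+v)^2\le2u^2+2v^2$.

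Next, $y_t\le y_{t-1}\max(y_{t-1},2\rho_t)$ and $2\rho_t\le e^{-\lambda(g_t)/2}$. By (\ref{rec}) and induction, $y_t\le e^{-\theta_0-b_t/2}$. Therefore
\begin{equation}\label{mgf}
M_t(\theta)\le e^{x\theta}\qquad\text{for }\theta=8/x+b_t/2 .
\end{equation}
Take a schedule attaining $A(n/K_0,l)$, or the empty schedule if this value is $0$. The final pattern has length at most $V_T/l+g_0(2^T-1)$, and so at most $m$. By (\ref{shift}), $(2m)^{-1}\sum_kW_k$ is the average of $S_T(z)$ over $-m<z\le m$. By Jensen's inequality its Laplace transform obeys (\ref{mgf}) with $t=T$. Markov's inequality finishes the proof. \hfill$\square$

\medskip
For the lower bound we need a $0$--$1$ sequence with an unusually large probability of being identically zero. We raise this probability at each dyadic scale by adding a signed product measure, which disappears once one of its factors is integrated out. Hierarchical parity constructions of a related kind appear in Bradley and Pruss${}^{[3]}$.

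Let $L_j=2^jl$. Take numbers $1\le a_0\le a_1\le\cdots$ with $s_j=2a_{j-1}-a_j\ge0$. For each $j$ with $s_j>0$ take an index $0\le i_j<j$. We define measures $P_j$ on $\{0,1\}^{L_j}$. Under $P_0$ the coordinates are independent Bernoulli variables with mean $\varepsilon=1-e^{-a_0/l}$. Let $\sigma_i$ be the point mass at the zero word minus the law $P_i$ conditioned on a nonzero word. If $s_j>0$, write $i=i_j$ and $w=2^{j-i}$, and put
\[
P_j=P_{j-1}^{\otimes2}+T_j,\qquad T_j=(e^{-a_j}-e^{-2a_{j-1}})\,\sigma_i^{\otimes w},
\]
\[
\gamma_j=4^we^{-a_i+s_{i+1}+\dots+s_j},\qquad \eta_j(g)=2^we^{-(a_j-a_{j-1})/2}I(g<2L_i).
\]
If $s_j=0$, put $P_j=P_{j-1}^{\otimes2}$ and $\gamma_j=\eta_j=0$. Let $r_j(g)$ be the $\rho$-mixing coefficient at lag $g$ of the coordinates under $P_j$. Thus $r_0=0$.

\medskip
\textbf{Lemma 3.} \textit{Suppose that all $\gamma_j\le1/2$. Then each $P_j$ is a probability measure, its coordinates have mean $\varepsilon$, $P_j(0)=e^{-a_j}$, and}
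\begin{equation}\label{rj}
r_j(g)\le(1-\gamma_j)^{-1}r_{j-1}(g)+\eta_j(g).
\end{equation}

\textbf{Proof.} We use induction and also prove $P_j\ge(1-\gamma_j)P_{j-1}^{\otimes2}$. By the Cs\'aki--Fischer theorem, the coefficient of $P_{j-1}^{\otimes2}$ is at most $r_{j-1}(g)$. So we may suppose that $s_j>0$. For $i\le u\le j$ put
\[
w_u=2^{u-i},\qquad Q_u=|\sigma_i|^{\otimes w_u},\qquad c_u=a_i+\dots+a_{u-1}\quad(c_i=0).
\]
Then $a_u-c_u=a_i-s_{i+1}-\dots-s_u$, which is positive because $\gamma_j<1$. We claim that for $i\le u<j$,
\begin{equation}\label{dom}
P_u(y)\ge2\cdot4^{-w_u}e^{-c_u}Q_u(y)\quad(y\ne0),\qquad P_u\ge2\cdot4^{-w_u}e^{-a_u}Q_u .
\end{equation}
The first inequality implies the second, since $c_u\le a_u$ and $Q_u(0)=1$. The first holds for $u=i$ because $P_i(0)\le1/2$. A nonzero word has a nonzero half, so (\ref{dom}) at $u$ gives
\begin{equation}\label{dom2}
P_u^{\otimes2}(y)\ge4\cdot4^{-w_{u+1}}e^{-c_{u+1}}Q_{u+1}(y)\qquad(y\ne0).
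\end{equation}
If $u+1<j$, then $P_{u+1}\ge\frac12P_u^{\otimes2}$, and (\ref{dom}) follows at $u+1$.

By (\ref{dom2}) with $u=j-1$, we have $|T_j(y)|\le\gamma_jP_{j-1}^{\otimes2}(y)$ for $y\ne0$. Also $T_j(0)\ge0$ and $P_j(0)=e^{-a_j}$. Hence
\[
P_j\ge(1-\gamma_j)P_{j-1}^{\otimes2},\qquad |T_j|\le P_j .
\]
Since $\sigma_i$ has total mass zero, $P_j$ is a probability measure and each half has law $P_{j-1}$. Since $|\sigma_i|$ has mass $2$, (\ref{dom}) shows that the marginal of $|T_j|$ on either half is at most
\begin{equation}\label{half}
e^{-a_j}2^{w/2}Q_{j-1}\le4^we^{-(a_j-a_{j-1})}P_{j-1}.
\end{equation}

Let $f$ depend on the coordinates up to $k$, and $h$ on those from $k+g$ onward. Let both have mean $0$ and variance $1$ under $P_j$. One of them depends on a single half, so it is also centered under $P_{j-1}^{\otimes2}$. Thus
\[
\Big|\int fh\,dP_{j-1}^{\otimes2}\Big|\le(1-\gamma_j)^{-1}r_{j-1}(g).
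\]
Use (\ref{half}) for that function and $|T_j|\le P_j$ for the other. The Cauchy--Schwarz inequality gives $|\int fh\,dT_j|\le2^we^{-(a_j-a_{j-1})/2}$. If $g\ge2L_i$, the omitted coordinates contain a whole factor $\sigma_i$, and this integral is zero. This proves (\ref{rj}). \hfill$\square$

\medskip
\textbf{Lemma 4.} \textit{There is $K$ such that for all $1\le l\le n$ there is a sequence of Bernoulli variables $\xi_k$, with a common mean $\varepsilon\ge1/(2l)$, which satisfies (\ref{mix}) and}
\[
\Pb(\xi_1=\dots=\xi_n=0)\ge\exp\{-KA(Kn,l)\}.
\]

\textbf{Proof.} Choose a large constant $D\ge4$ and then a large constant $a_0\ge8D$. Put $\kappa_j=D\lambda(4L_j)$. From the current level $j$, starting at $0$, make one of the following steps.

\emph{Step A, if $\kappa_j\le a_j/4$.} Move to level $j+2$, with
\[
a_{j+1}=a_j+\kappa_j,\quad a_{j+2}=a_j+2\kappa_j,\quad i_{j+1}=j,\quad i_{j+2}=j+1 .
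\]

\emph{Step B, otherwise.} Move to level $j+1$. Let $u<j$ be the largest index with $\kappa_u\le a_j/4$, or $u=-1$ if there is none. Put $w=2^{j+1-u}$. Call the step \emph{regular} if $u\ge0$ and $w\le a_u/8$. If it is regular and $s_{u+1}+\dots+s_j\le a_u/4$, take $s_{j+1}=a_u/4$ and $i_{j+1}=u$. In every other case take $s_{j+1}=0$. Note that $a_{j+1}\ge7a_j/4$, and that $a_j\le wa_u/2$ if $u\ge0$.

We first check the mixing rate. At each level of a Step A,
\[
\gamma=16e^{-\kappa_j}\le16e^{-D}\rho(4L_j),\qquad \eta(g)\le4e^{-D/2}\rho(4L_j)\rho(g).
\]
At a Step B with $s_{j+1}>0$ we have $a_j\le a_u^2/16$, and so
\[
\gamma_{j+1}\le e^{-a_u/4}\le e^{-\sqrt{a_j}},\qquad
\eta_{j+1}(g)\le e^{-a_j/4}I(g<2L_u)\le e^{-a_j/8}\rho(g).
\]
The last inequality holds because $\lambda(g)\le\kappa_u/D\le a_j/16$ for $g<2L_u$. The $a_j$ grow geometrically along the Steps B. By (\ref{mix}), we can choose $D$ and $a_0$, independently of $l$, so that $\sum_j\gamma_j\le1/2$ and $\sum_j\eta_j(g)\le\rho(g)/2$. Lemma 3 then gives $r_j(g)\le\rho(g)$ for all $j$ and $g$.

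We next compare $a_j$ with $A$. Put
\[
x_v=s_v/a_v\in[0,1],\qquad y_j=\sum_{v=1}^jx_v,\qquad E_j=\sum_{v=1}^j2^{v-j}x_v .
\]
At a regular Step B, $s_{u+1}+\dots+s_{j+1}\ge a_u/4$ in both cases. Since $a_v\le2^{v-u}a_u$ for $v\ge u$, it follows that
\begin{equation}\label{amort}
1/w\le4E_{j+1}.
\end{equation}
At an irregular Step B, either $1/w=2^{-j-2}$, or $w>a_u/8\ge a_j/(4w)$ and hence $1/w<2/\sqrt{a_j}$. For large $a_0$, the sum of $1/w$ over the irregular steps is therefore at most $1$.

Along with the steps we build a schedule, whose current values $(V,b)$ in (\ref{rec}) satisfy
\begin{equation}\label{inv}
a_j\le a_0b\le2a_j .
\end{equation}
Start with the empty schedule. At a step from $j$ to $j'$, do nothing if $a_0b\ge a_{j'}$. Otherwise append one gap $g$. In Step A take $g=4L_j$, so that $\min(b,\lambda(g))\ge2\kappa_j/a_0$. In Step B take $g=4L_{u+1}=16L_j/w$. Then $\lambda(g)>a_j/(4D)\ge b$, so $b$ doubles. In every case (\ref{inv}) is preserved.

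Let $Z_j$ be the ratio of $V/b$ to $a_0L_j/a_j$, so that $Z_0=1$. The denominator is multiplied by $1+x_v$ at level $v$. Hence Step B gives
\[
Z_{j+1}\le Z_j/(1+x_{j+1})+8/w .
\]
In Step A the denominator is multiplied by at least $8/3$, so $Z_{j+2}\le\frac34Z_j+\frac32$. In that step we also have $x_{j+2}\ge2/3$. By (\ref{amort}), each step therefore satisfies
\[
Z_{j'}\le e^{-(y_{j'}-y_j)/8}Z_j+32E_{j'},
\]
with an extra term $8/w$ if it is an irregular Step B. At every visited level $J$ we obtain
\[
Z_J\le9+32\sum_{d\ge0}\Big(\frac{e^{1/8}}2\Big)^d\sum_{v=1}^Jx_ve^{-(y_J-y_v)/8}\le9+32\cdot3\cdot10<1000 .
\]
Here the last sum was bounded by $e^{1/8}\int_0^\infty e^{-y/8}dy$. By (\ref{inv}), $V\le2000L_J$, and so $a_J\le a_0A(2000L_J,l)$.

Take the first visited $J$ with $L_J\ge n$. Then $L_J\le4n$. Concatenate independent words with law $P_J$. By the Cs\'aki--Fischer theorem, this sequence has the required properties. \hfill$\square$

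\medskip
We can now state the main result.

\medskip
\textbf{Theorem 1.} \textit{There is a constant $K$, depending only on $\rho$, such that the following hold for all $1\le l\le n$. Every sequence satisfying (\ref{mix})--(\ref{mom}) has
\begin{equation}\label{up}
\Pb\big(|\hat\mu_{n,l}-\mu|>Kl^{-\beta}\big)\le\exp\{-A(n/K,l)/K\}.
\end{equation}
For every estimator $\hat\mu(X_1,\dots,X_n)$, some sequence satisfying (\ref{mix})--(\ref{mom}) has}
\begin{equation}\label{low}
\Pb\big(|\hat\mu-\mu|>\tfrac14l^{-\beta}\big)\ge\exp\{-KA(Kn,l)\}.
\end{equation}

\textbf{Proof.} Let $W_k$ indicate that the $k$th block average differs from $\mu$ by more than $Kl^{-\beta}$. For large $K$, Lemma 1 shows that Lemma 2 applies with $x=1/16$. The event in (\ref{up}) forces $\sum_kW_k\ge m/2$. This proves (\ref{up}).

For (\ref{low}), compare the zero sequence with $X_k=\varepsilon^{-1/(1+\alpha)}\xi_k$, where $\xi_k$ is from Lemma 4. Both satisfy (\ref{mix})--(\ref{mom}). Their means differ by $\varepsilon^\beta>l^{-\beta}/2$. The value $\hat\mu(0,\dots,0)$ is therefore more than $l^{-\beta}/4$ from one of the two means. Under either sequence, the zero sample has probability at least $\exp\{-KA(Kn,l)\}$. \hfill$\square$

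\medskip
\textbf{Remark 2.} Apply the last argument to independent Bernoulli variables with $(1-\varepsilon)^n=\sqrt\delta$. It gives the known bound $R(n,\delta)\ge c\min\{1,\log(1/\delta)/n\}^\beta$.

\medskip
The next lemma evaluates $A$ for the usual rates. Case (a) includes $\rho(m)\asymp m^{-r}$ with $r>0$, and $\rho(m)\asymp\log^{-r}(m+1)$ with $r>1$. Case (c) is geometric mixing.

\medskip
\textbf{Lemma 5.} \textit{Let $1\le l\le n$.}

(a) \textit{If $\lambda(m^2)\le C\lambda(m)$ for all $m$, then $A(n,l)\asymp\lambda(n)\log\big(1+\frac n{l\lambda(n)}\big)$.}

(b) \textit{If $\lambda(m)\asymp m^\gamma$ with $0<\gamma<1$, then $A(n,l)\asymp\min(n/l,n^\gamma)$.}

(c) \textit{If $\lambda(m)\asymp m$, then $A(n,l)\asymp n/(l+\log n)$.}

(d) \textit{If $\sum_m1/\lambda(m)<\infty$, then $A(n,l)\asymp n/l$. Otherwise $A(n,1)=o(n)$.}

\textbf{Proof.} We have $V_T=2^T(l+\sum_t2^{-t}g_t)$. So $b_T\le2^T\le n/l$ when $V_T\le n$.

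(a) If every $\lambda(g_t)$ equals $\Lambda\ge1$, then $b_T\asymp\Lambda\log(1+2^T/\Lambda)$. Since $\lambda(g_t)\le\lambda(n)$, the upper bound follows by monotonicity. For the lower bound take all gaps equal to $g=\lceil\sqrt n\rceil$ and take $T$ maximal. Then $\lambda(g)\asymp\lambda(n)$ and $2^T\ge n/(2l+2g)$. This suffices if $l\ge g$. If $l<g$, both logarithms are of order $\log n$, because $\lambda(n)$ is at most a power of $\log n$ for large $n$.

For the remaining lower bounds take $g_t=G(2^{t-1})$, so that $b_T=2^T$. Then $V_T\le C(2^Tl+2^{T/\gamma})$ in (b), and $V_T\le C2^T(l+T)$ in (c). Since $G(x)=1+\#\{m:\lambda(m)<x\}$, for each fixed $c>0$ we have
\begin{equation}\label{series}
\sum_t2^{-t}G(c2^t)<\infty\quad\Longleftrightarrow\quad\sum_m1/\lambda(m)<\infty .
\end{equation}
Thus $V_T\le C2^Tl$ in the first case of (d). In each case take $T$ maximal.

The upper bound in (b) follows from $b_T\le1+\sum_t\lambda(g_t)$ and $g_t\le2^{t-T}n$. In (c), $g_t\ge c(b_t-b_{t-1})$, so
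\[
V_t/b_t-V_{t-1}/b_{t-1}\ge g_t/b_t\ge c\log(b_t/b_{t-1}).
\]
Hence $n\ge b_T(l+c\log b_T)$, which gives the upper bound.

Finally, suppose that $A(n,1)\ne o(n)$. Then, for $l=1$, there are arbitrarily long schedules with $V_T\le Cb_T$. Along them $b_t/2^t$ decreases from $1$ and stays above $1/C$. So $b_t<\frac32b_{t-1}$ for at most $d$ indices, where $d$ is bounded. At all other indices $g_t\ge G(2^t/(4C))$. Each $t\le T-d$ has such an index in $[t,t+d]$. Therefore
\[
\sum_{t\le T-d}2^{-t}G(2^t/(4C))\le(d+1)2^d\sum_t2^{-t}g_t\le(d+1)2^dC .
\]
Let $T\to\infty$ and use (\ref{series}). \hfill$\square$

\medskip
In the next two corollaries $n\ge2$, $0<\delta\le1/4$ and $p=\log(1/\delta)$.

\medskip
\textbf{Corollary 1.} \textit{In case (a) of Lemma 5,
\[
cF(cp)\le R(n,\delta)\le CF(Cp),\qquad F(p)=\min\Big\{1,\frac{\lambda(n)}n\big(e^{p/\lambda(n)}-1\big)\Big\}^\beta .
\]
In particular, along sequences with $p=o(n)$, we have $R(n,\delta)=O((p/n)^\beta)$ if and only if $p=O(\lambda(n))$. In cases (b) and (c), put $n_*=n^\gamma$ and $n_*=n/\log n$ respectively. Then $R(n,\delta)\asymp(p/n)^\beta$ for $p\le cn_*$, whereas $R(n,\delta)\ge1/4$ for $p\ge Cn_*$.}

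\textbf{Proof.} In case (a) put $y(c)=c\lambda(n)(e^{cp/\lambda(n)}-1)$. Apply (\ref{up}) with $l=\lfloor n/y(C)\rfloor$, or use $R\le1$ if this is zero. Apply (\ref{low}) with $l=\lceil n/y(c)\rceil$, or use Remark 2 if $y(c)<1$. In cases (b) and (c), use (\ref{up}) with $l=\lfloor n/(Cp)\rfloor$, Remark 2, and (\ref{low}) with $l=1$. \hfill$\square$

\medskip
\textbf{Corollary 2.} \textit{There is $C$ with $R(n,\delta)\le C(p/n)^\beta$ for all $n$ and $\delta$ if and only if $\sum_m1/\lambda(m)<\infty$.}

\textbf{Proof.} If the series converges, use Lemma 5(d) and (\ref{up}) with $l=\lfloor n/(Cp)\rfloor$, or $R\le1$. If it diverges, (\ref{low}) with $l=1$ gives $R(n,\delta)\ge1/4$ for some $p=o(n)$. \hfill$\square$

\medskip
For a polynomial rate, Corollary 1 shows a polynomial loss when $p$ is of order $\log^2n$. The constants inside $F$ then affect the exponent. The following theorem determines it exactly.

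\medskip
\textbf{Theorem 2.} \textit{Let $\rho(m)\asymp m^{-r}$ with $r>0$, and put $s_*=r/\log4$. For every fixed $s>0$,
\[
R\big(n,e^{-s\log^2n}\big)=n^{-\beta\sqrt{(1-s/s_*)_+}+o(1)} .
\]
The same holds if the class is restricted to strictly stationary sequences.}

\textbf{Proof.} \emph{Upper bound.} We may assume that $s<s_*$. Fix $0<\zeta<\sqrt{1-s/s_*}$ and put $l=\lceil n^\zeta\rceil$, $m=\lfloor n/l\rfloor$. Take $W_k$ as in the proof of (\ref{up}). Use the averages $S_t(z)$ of Lemma 2 with $x=1/16$ and
\[
g_t=l\lceil2^t/\log n\rceil,\qquad T=\lfloor\log_2(m/4)\rfloor .
\]
For large $n$ the final pattern has length at most $4\cdot2^T\le m$. Let $t_0=\lceil\sqrt{\log n}\rceil$. Since $\lambda(g_t)\ge r\zeta\log n-C$, we have $b_{t_0}/\log n\to\infty$. By (\ref{mgf}), $\Pb(S_t(z)>1/8)\le n^{-r}$ for $t\ge t_0$.

Put $q=\lceil\log^{3/2}n\rceil$ and $u_t=\sup_z\E(S_t(z)-1/8)_+^q$. Let $t>t_0$. Then $(S_t(z)-1/8)_+\le(U+U')/2$, where $U,U'$ are the corresponding variables for the two halves. For $0<i<q$, H\"older's inequality gives $\E U^i\,\E U'^{\,q-i}\le n^{-r}u_{t-1}$. The centered conditional expectation from one half to the other has norm at most $\rho(g_t)$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. As in Bradley and Bryc${}^{[2]}$, the Riesz--Thorin theorem gives
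\[
|\mathbf{Cov}(U^i,U'^{\,q-i})|\le2\rho(g_t)^{2\min(i,q-i)/q}u_{t-1}.
\]
Expand $(U+U')^q$ and use $(1+e^{-y})/2\le e^{-y/2+y^2/8}$. We get
\[
u_t\le\Big[n^{-r}+4\Big(\frac{1+\rho(g_t)^{2/q}}2\Big)^q\Big]u_{t-1}\le(2^tl)^{-r}e^{O(\sqrt{\log n})}u_{t-1}.
\]
Since $u_{t_0}\le1$, it follows that $\log u_T\le-s_*(1-\zeta^2)\log^2n+O(\log^{3/2}n)$. By (\ref{shift}) and the inequalities of Jensen and Markov,
\[
\Pb\Big(\sum_kW_k\ge m/2\Big)\le8^qu_T\le e^{-s\log^2n}
\]
for large $n$. Thus $R\le Kl^{-\beta}$. Now let $\zeta$ increase to $\sqrt{1-s/s_*}$.

\emph{Lower bound.} Fix $\sqrt{(1-s/s_*)_+}<\zeta<1$ and a small $\eta>0$. Put $l=\lceil n^\zeta\rceil$ and $l'=ln^\eta$. A \emph{cluster of size $m$ starting at $k$} consists of $k$ and the next $m-1$ successes of independent Bernoulli$(1/l)$ trials at $k+1,k+2,\dots$. Let $\pi_m$ be the sum of its laws over $k\in\mathbb Z$. This measure on finite sets is invariant under translation and reflection.

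Let $\mathcal M$ be the set of integers $\lfloor(1+1/\log n)^j\rfloor$, $j\ge0$, up to the first one, $m_*$, which is at least $1+4n/l$. Then $|\mathcal M|=O(\log^2n)$. Put
\[
a(m)=s_*\big(\log^2(ml')-\log^2l'\big),\qquad\nu_m=n^{-3}e^{-a(m)} .
\]
Let $\mathcal U$ be the union of a Poisson process of clusters with intensity $\nu=\sum_{m\in\mathcal M}\nu_m\pi_m$. It is stationary, and $\Pb(k\in\mathcal U)\le\sum_mm\nu_m\le1/l$ for large $n$.

We check that the indicators of $\mathcal U$ satisfy (\ref{mix}). Let $H_-$ be the subspace of $L^2(\nu)$ of functions which depend only on the trace of a cluster on $(-\infty,0]$ and vanish when the trace is empty. Define $H_+$ in the same way for $[g,\infty)$. Let $\tau\le1$ be the supremum of $|\langle f,h\rangle|$ over unit vectors $f\in H_-$, $h\in H_+$. In the Wiener--It\^o expansion (see $[10$, Chapter 18$]$), functions of the past and of the future have kernels $f_k\in H_-^{\otimes k}$ and $h_k\in H_+^{\otimes k}$. Their covariance is $\sum_{k\ge1}k!\langle f_k,h_k\rangle$, and $|\langle f_k,h_k\rangle|\le\tau^k\|f_k\|\|h_k\|$. Hence the mixing coefficient at lag $g$ is at most $\tau$.

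Classify the clusters which meet both half-lines by triples $(m,m',m'')$. Here $m$ is the size, and $m',m''$ are the sizes of the two traces, rounded up in $\mathcal M$. Then $m'+m''\le(1+1/\log n)m$. The $\pi_m$-mass of a given past trace with $x\ge1$ points is the same for all $m>x$, and is no smaller for $m=x$. The same is true of future traces. Given its past trace, a cluster reaches $g$ with probability at most $\psi(m,g)=\Pb(\mathrm{Bin}(g-1,1/l)<m)$. By the Cauchy--Schwarz inequality, one triple contributes to $\tau$ at most
\[
\sqrt{\psi(m,g)}\,\frac{\nu_m}{\sqrt{\nu_{m'}\nu_{m''}}}\le C\sqrt{\psi(m,g)}\,(ml')^{-r}.
\]
For the last inequality, note that $a$ is increasing and concave on $[1,\infty)$, and that
\[
a(m)-a\big((1+1/\log n)m/2\big)=r\log(ml')+O(1).
\]
If $g\le mln^{\eta/2}$, then $(ml')^{-r}\le n^{-r\eta/2}g^{-r}$. Otherwise Chernoff's bound gives $\sqrt{\psi(m,g)}\le e^{-g/(32l)}\le n^{-1}g^{-r}$ for large $n$. There are $O(\log^6n)$ triples. So $\tau=o(1)g^{-r}$ uniformly in $g$, and (\ref{mix}) holds for large $n$.

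Let $\mathcal B$ be an independent Bernoulli$(1/l)$ subset of $\mathbb Z$, and put $b=(l/2)^{1/(1+\alpha)}$. Let $\Pb_0$ and $\Pb_1$ be the laws of $X_k=bI(k\in\mathcal U)$ and $X_k=bI(k\in\mathcal U\cup\mathcal B)$. Both are stationary and satisfy (\ref{mix})--(\ref{mom}). Their means differ by at least $b/(2l)\ge l^{-\beta}/4$.

Write $\nu_*=\nu_{m_*}$. The number of clusters of size $m_*$ starting at $0$ is Poisson with mean $\nu_*$. One such cluster can be coupled to agree with $\mathcal B$ on $[1,n]$ with probability at least $3/4$. So for every event $E$ determined by $X_1,\dots,X_n$,
\[
\Pb_0(E)\ge\nu_*e^{-\nu_*}\big(\Pb_1(E)-\tfrac14-\nu_*\big).
\]
Let $E$ be the event that an estimator is within $l^{-\beta}/9$ of the mean under $\Pb_1$. We see that, under one of the two laws, the error exceeds $l^{-\beta}/9$ with probability at least $\nu_*/8$. Finally,
\[
\log(1/\nu_*)=\big(s_*[(1+\eta)^2-(\zeta+\eta)^2]+o(1)\big)\log^2n .
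\]
For small $\eta$ the coefficient is less than $s$, so $R\ge l^{-\beta}/9$ for large $n$. Now let $\zeta$ decrease to $\sqrt{(1-s/s_*)_+}$. \hfill$\square$

\medskip
We turn to sums of bounded variables, such as the main parts in $[16]$ after scaling. Here the upper bound needs only strong mixing. The strong mixing coefficient at lag $m$ is the supremum of $|\Pb(E\cap E')-\Pb(E)\Pb(E')|$ over $k$, $E\in\mathfrak F_1^k$ and $E'\in\mathfrak F_{k+m}^\infty$. It is at most $\rho_X(m)$. Let $\mathcal Y$ be the class of centered sequences with $|Y_k|\le1$ whose strong mixing coefficients are at most $\rho(m)$.

\medskip
\textbf{Theorem 3.} \textit{Suppose that $\rho(m)=O(m^{-2})$, and put $H_n=\sum_{m\le n}1/\lambda(m)$. For every sequence in $\mathcal Y$ and every $y>0$,}
\[
\Pb\Big(\Big|\sum_{k=1}^nY_k\Big|\ge y\Big)\le2\exp\Big\{-\frac{cy^2}{n+yH_n}\Big\}.
\]

\textbf{Proof.} Put $Y_k=0$ outside $[1,n]$ and $S=\sum_kY_k$. Let $0<\theta\le1/(2H_n+1)$ and $l=\lfloor1/\theta\rfloor\ge2H_n$. A sum of $k\le l$ consecutive terms has variance at most $Ck$ and is bounded by $1/\theta$. Its Laplace transform at $\theta$ is therefore at most $e^{C\theta^2k}$. We claim that
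\begin{equation}\label{bern}
\E e^{\theta S/12}\le e^{C\theta^2n}.
\end{equation}
By the preceding bound we may assume that $l\le n$.

Choose $T$ with $n/2<2^Tl\le n$. Double $\{0,\dots,l-1\}$ with gaps $g_t=\max\{l,G(2^{t+1})\}$, $1\le t\le T$. Let $M_t\ge1$ be the supremum of the Laplace transforms, at $\theta$, of the sums over translates of the $t$th pattern. The covariance inequality for bounded strongly mixing variables gives
\[
M_t\le M_{t-1}^2+4\rho(g_t)e^{2^t}\le M_{t-1}^2+C\rho(l)^{1/2}\le(1+C/l)M_{t-1}^2 .
\]
Hence $\log M_T\le C2^T/l\le C\theta^2n$. Since $\lambda(n)\ge n/H_n\ge2^{T+1}$, we have $\sum_{t\le T}2^{-t}G(2^{t+1})\le1+4H_n$. So the final pattern has length at most $5\cdot2^Tl\le5n$. By (\ref{shift}), $S/12$ is the average of the pattern sums over $12\cdot2^Tl\ge6n$ consecutive shifts. Jensen's inequality proves (\ref{bern}). Apply it to $S$ and $-S$ and optimize over $\theta$, noting that we may assume $y\le n$. \hfill$\square$

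\medskip
\textbf{Corollary 3.} \textit{A Hoeffding bound $\Pb(|\sum_{k\le n}Y_k|\ge y)\le Ce^{-cy^2/n}$ holds for all $n$, $y$ and all sequences in $\mathcal Y$ if and only if $\sum_m1/\lambda(m)<\infty$. If $\lambda(m)\asymp m$, then $H_n\asymp\log n$ and, as $n\to\infty$,
\[
-\log\sup_{\mathcal Y}\Pb\Big(\Big|\sum_{k=1}^nY_k\Big|\ge n/2\Big)\asymp\frac n{\log n}.
\]
Both statements remain true for the subclass of $\mathcal Y$ that satisfies (\ref{mix}).}

\textbf{Proof.} Convergence of the series implies $\lambda(m)\ge cm$. So Theorem 3 gives both upper bounds on the probabilities. For the lower bounds take $Y_k=\xi_k-\varepsilon$ from Lemma 4 with $l=1$, and use Lemma 5(c) and (d). \hfill$\square$

\medskip
Thus the factor $\log\log n$ in the inequality of $[14]$ can be deleted, and $\log n$ cannot be replaced by any $o(\log n)$. Finally we extend (\ref{up}) to vectors, by the Gaussian perturbation of directions used by Catoni and Giulini${}^{[6]}$.

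\medskip
\textbf{Corollary 4.} \textit{Let $X_k\in\mathbb R^d$ satisfy (\ref{mix}) and have a common law with mean $\mu$ and covariance $\Sigma$. Let $p=\log(1/\delta)>0$. There are $K,C$, depending only on $\rho$, and an estimator which uses only the averages of the blocks of length $l$, such that if $A(n/K,l)\ge Kp$, then with probability at least $1-\delta$,}
\[
\|\hat\mu-\mu\|\le C\sqrt{\frac{\|\Sigma\|+\mathrm{Tr}(\Sigma)/p}l}.
\]

\textbf{Proof.} Let $Z_k$ be the centered block averages. Call $\theta\in\mathbb R^d$ bad if $\langle Z_k,\theta\rangle^2>C_1\theta^{\top}\Sigma\theta/l$ for at least $1/8$ of the blocks. For large $C_1$ and $K$, Lemmas 1 and 2 with $x=1/32$ show that a fixed $\theta$ is bad with probability at most $e^{-8-2p}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the bad set has $N(0,I_d/p)$-measure at most $e^{-8-p}$. Work on this event.

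Let $v$ be any unit vector and $\theta\sim N(v,I_d/p)$. By the Cauchy--Schwarz inequality, $\theta$ is bad with probability at most $(e^pe^{-8-p})^{1/2}<1/50$. Put $t^2=50C_1(\|\Sigma\|+\mathrm{Tr}(\Sigma)/p)/l$. By Markov's inequality for $\theta^\top\Sigma\theta$, the expected fraction of blocks with $|\langle Z_k,\theta\rangle|>t$ is at most $1/8+2/50<1/4$. If $|\langle Z_k,v\rangle|>t$, then by symmetry $|\langle Z_k,\theta\rangle|>t$ with probability at least $1/2$. So fewer than half of the blocks have $|\langle Z_k,v\rangle|>t$.

Hence, for every $v$, the median $m(v)$ of the block averages projected on $v$ is within $t$ of $\langle\mu,v\rangle$. The least-norm minimizer of $a\mapsto\sup_v|m(v)-\langle a,v\rangle|$ is then within $2t$ of $\mu$. \hfill$\square$

\medskip
\textbf{Remark 3.} Whenever one can take $l\asymp n/p$, Corollary 4 gives the bound $C\sqrt{(\mathrm{Tr}(\Sigma)+p\|\Sigma\|)/n}$ of $[13]$. We do not claim that the trace term is optimal outside this range.

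\section{Conclusion}
For identically distributed heavy-tailed observations with $\sum_j\rho(2^j)<\infty$, the recursion (\ref{rec}) describes the best confidence available at each accuracy, up to the constants in Theorem 1. The median of means attains it with a block length that depends on $n$, $\delta$ and $\rho$. The independent rate persists up to $\log(1/\delta)$ of order $\log n$ under polynomial mixing, and of order $n/\log n$ under geometric mixing. It persists at all levels exactly when $\sum_m1/\log(e/\rho(m))$ converges. Theorem 2 holds for strictly stationary sequences as well. We have not shown that the examples of Lemma 4 can be made stationary.

\end{document}
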